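# Two Lower-Level Solves: The Exact Local Cost of High-Accuracy Bilevel Optimization in Fixed Upper-Level Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for bilevel optimization (BLO) spend most of their effort on gradients and Hessian-vector products of the lower-level objective. A recent trust-region interior-point method minimizes that objective only once per iteration, and leaves open how cheaply its Newton systems can be solved. We determine the high-accuracy cost, including its leading constant.

Fix the upper-level dimension and the lower-level condition number $\kappa$, and let the lower-level dimension be large. One lower-level solve to accuracy $\epsilon$ takes about $T=\ln(1/\epsilon)/\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ calls. We prove that every randomized algorithm needs $2T-O(\log T)$ calls to locate the upper-level solution, even on quadratic problems with one upper-level variable. With two or more upper-level variables, the same bound holds for a single Newton step of the value function barrier, even when the exact lower-level solution is supplied. Conversely, $2T+O(\log T)$ calls suffice near any sufficiently smooth nondegenerate solution. The lower bound comes from a general law: a fixed family of linear measurements of the inverse lower-level Hessian costs half its noncommutative rank, counted in solves.

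## 1 Introduction

Bilevel optimization (BLO) models tasks such as hyperparameter tuning, in which one minimization problem constrains another. We consider

$$\min_{x\in\mathcal X,\;y\in\mathbb R^n}F(x,y)\quad\text{s.t.}\quad y\in\operatorname{argmin}_z f(x,z),\tag{1}$$

where $\mathcal X=\{x\in\mathbb R^m:c_i(x)\ge0,\ i\le\ell\}$. Here $F$ is the upper-level (UL) objective and $f$ is the lower-level (LL) objective. Let $z^*(x)$ be an LL solution, let $f^*(x)$ be the LL value, and put $V=f-f^*$.

The Bilevel Trust-Region Interior-Point Method (BTRIPM) of [1] minimizes the barriers

$$g(x,y)=F(x,y)-\tau\ln\big(\mu-V(x,y)\big)-\tau\sum_i\ln c_i(x)\tag{2}$$

for decreasing $\mu,\tau>0$. One advantage claimed in [1] is that an iteration needs one minimization in $y$, where the earlier barrier method [2] needs two. However, each exact product with $\partial^2g$ contains a linear solve with the LL Hessian. For large problems, [1] therefore substitutes the UL Hessian, and it closes by asking whether problem structure can reduce the cost of its conjugate gradient steps.

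We ask how far such savings can go. How many LL solves is one Newton step worth, and how many is the whole problem worth?

### 1.1 Related Work

Ji and Liang [3] proved lower bounds for convex and strongly convex BLO, and Chen et al. [4] sharpened the dependence on the condition number. Their hard instances have many UL variables, and their bounds leave the constants unspecified. Recent second-order methods [5, 6] address the global rate for finding stationary points. None of these results determines the ratio between the cost of a bilevel problem and that of its lower level.

Keeping this ratio bounded is the aim of one-shot methods in design optimization [7]. Like single-loop methods for BLO [8], they update state, adjoint and design variables together. Our upper bound follows this pattern. It combines Chan's approximate block elimination [9] with Polyak's heavy ball [10]. We also use the known fact that a bilinear form in an inverse matrix can be estimated with error proportional to a product of two residuals [11].

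For a single linear system, the deterministic lower bound is classical [12]. Randomized lower bounds for matrix-vector queries have been obtained by reduction to block Krylov methods [13, 14]. Such reductions bound the Krylov depth, so they do not distinguish one solve from two solves run side by side.

We instead use the observation of Braverman et al. [15] that the unexplored part of a Wishart matrix remains Wishart under adaptive queries. Deift and Trogdon [16] analyzed conjugate gradients on this ensemble. Simchowitz et al. [17] used a determinant potential to bound the cost of finding several eigenvectors. Our potential is the volume spanned by several residuals, and it gives the exact constant.

### 1.2 Our Contributions

Throughout, $m$, $\ell$ and the conditioning are fixed, while $\epsilon\to0$ and $n$ is large.

- We prove that two LL solves are necessary for every randomized algorithm. This holds for problem (1) when $m\ge1$, and for one barrier subproblem or one barrier Newton step when $m\ge2$.
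- We show that two solves suffice under smoothness and nondegeneracy assumptions. The two nonlinear tasks require a nearby starting point. The upper and lower bounds differ by $O(\log\log(1/\epsilon))$ calls.
- We determine the leading cost of every fixed family of linear measurements of the inverse LL Hessian. For example, the Hessian of $f^*$ costs $m/2$ solves.

**Notation.** A *call* returns either the value and gradient of $f$ at a point, or one product of $\partial^2f$ at a point with a vector. This is the cost unit of [1, Section 4]. Arithmetic is exact, and evaluations of $F$ and $c$ are not charged. Fix $\kappa>1$ and put

$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad T=\frac{\ln(1/\epsilon)}{\ln(1/q)}.$$

A symmetric matrix is *admissible* if its spectrum lies in $[(1-q)^2,(1+q)^2]$. Scaling $f$ and $\mu$ brings any known positive spectral interval of ratio $\kappa$ to this form. Norms are Euclidean or spectral, and $e_i$ are coordinate vectors. Constants never depend on $n$ or $\epsilon$. Proofs are in the appendix.

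## 2 The Bordered Heavy-Ball Method

We study three tasks:

- **(B)** find a local solution of (1);
- **(S)** find a local minimizer of the barrier (2);
- **(N)** compute the Newton step $-(\partial^2g)^{-1}\partial g$ at a strictly feasible point $(x,y)$, with $z^*(x)$ given.

For (B) we use the auxiliary problem of [1], in which the LL constraint is replaced by $\partial_yf=0$. Its Lagrangian is $L=F-\gamma^Tc+\nu^T\partial_yf$. For (S) and (N), put $\lambda=\tau/(\mu-V)$.

**Assumption 2.1.** Near the points concerned, $F$ and $c$ have Lipschitz second derivatives, $f$ has Lipschitz third derivatives, and $z^*$ is continuous. The matrix $\partial^2_{yy}f(x,z^*(x))$ is admissible at the point in question. In addition:

1. For (B), the solution has $y=z^*(x)$. For the auxiliary problem it satisfies linear independence of the active constraint gradients, strict complementarity and second-order sufficiency.
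2. For (S) and (N), $\partial^2g$ is nonsingular and $\partial^2_{yy}(f+F/\lambda)(x,y)$, with $\lambda$ held fixed, is admissible.

All three tasks reduce to equations with two large blocks and a narrow border.

**Definition 2.2.** Let $\Psi=(\Psi_1,\Psi_2)$ map $u=(a,w)\in\mathbb R^p\times\mathbb R^{2n}$ to the same space, and let $\Psi(u^*)=0$. We call $\Psi$ a *$K$-regular bordered system* if:

- its Jacobian is $K$-Lipschitz within distance $1/K$ of $u^*$;
- $J=\Psi'(u^*)$ satisfies $\|J\|,\|J^{-1}\|\le K$;
- $J_{22}=\begin{pmatrix}A_1&0\\Q&A_2\end{pmatrix}$, with $A_1$ and $A_2$ admissible.

For (B), take $a=(x,\gamma)$, $w=(y,\nu)$ and

$$\Psi_1=\big(\partial_xL,\ \min\{\gamma,c(x)\}\big),\qquad\Psi_2=\big(\partial_yf,\ \partial_yL\big).\tag{3}$$

For (S), take $a=(x,\lambda)$, $w=(z,y)$ and

$$\begin{aligned}
\Psi_1&=\Big(\partial_xF+\lambda[\partial_xf(x,y)-\partial_xf(x,z)]-\tau\sum_i\frac{\partial_xc_i}{c_i},\ \ \lambda[\mu+f(x,z)-f(x,y)]-\tau\Big),\\
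\Psi_2&=\Big(\partial_yf(x,z),\ \ \frac{\partial_yF+\lambda\,\partial_yf(x,y)}{\lambda}\Big).
\end{aligned}\tag{4}$$

For (N), freeze the last denominator in (4) at its current value, and linearize at $(x,\lambda,z^*(x),y)$.

**Proposition 2.3.** *Under Assumption 2.1, each of these systems is $K$-regular for some $K$, and the $(x,y)$ part of its zero solves the corresponding task. One evaluation of $\Psi$ takes two calls. Task (N) needs two further calls at the start.*

**Algorithm 1: Bordered heavy-ball method**

*Input:* a point $(a,w)$ within $r_0$ of $u^*$, and an integer $N$. Set $\delta=r_0$.

1. At $a$ and at each $a+\delta e_i$, solve $\Psi_2=0$ for $w$ to accuracy $\delta^2$, using the iteration $w\leftarrow w-\Psi_2/4$.
2. Let $\hat Z$ and $\hat H$ be the forward-difference matrices of the resulting values of $w$ and $\Psi_1$.
3. If $\delta>N^{-9}$, set $a\leftarrow a-\hat H^{-1}\Psi_1(a,w)$ and $\delta\leftarrow\delta^{3/2}$, and return to step 1.
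4. Put $a_0=a$, and let $s_0=s_{-1}$ be the value of $w$ computed at $a$. Write $u_k=(a_k,\ s_k+\hat Z(a_k-a_0))$. For $k=0,\dots,N-1$, set
$$a_{k+1}=a_k-\hat H^{-1}\Psi_1(u_k),\qquad s_{k+1}=s_k-\Psi_2(u_k)+q^2(s_k-s_{k-1}).$$
5. Return $u_N$.

Steps 1–3 are a short warm-up. Unlike BTRIPM, the method runs no inner solver after that. The term containing $\hat Z$ compensates for each change in $a$, so the large blocks converge as if $a$ were fixed.

## 3 Theoretical Investigations

We begin with the upper bound.

**Theorem 3.1.** *There are $r_0,C>0$, depending only on $p,q,K$, such that the following holds for $T\ge C$. On any $K$-regular bordered system, Algorithm 1 with $N=\lceil T\rceil$ returns a point within $\epsilon$ of $u^*$ after at most $T+C\ln T$ evaluations. If $\Psi$ is affine, the same count gives error $\epsilon\|\Psi(0)\|$ without a nearby start.*

*Hence, under Assumption 2.1, $2T+O(\log T)$ calls suffice for (N), and for (B) and (S) from a nearby primal-dual point.*

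Our main result is that the factor two cannot be lowered. Algorithms may query anywhere, keep unlimited memory and use randomness.

**Theorem 3.2.** *Fix $\kappa$, $m$ and $\mu,\tau>0$. There is $K$ such that, for every $r_0>0$, there is $C$ with the following property.*

*For each $n\ge C$ there is a family of quadratic problems with $\mathcal X=\mathbb R^m$, a common known $F$, and strongly convex $F(x,z^*(x))$. Its members satisfy Assumption 2.1, with $K$-regular systems whose zeros lie within $r_0$ of known points. Any randomized algorithm making at most*

$$2T-C\big(\ln n+T^2/n\big)\tag{5}$$

*calls has, on some member, probability at most $C/n$ of reaching accuracy $\epsilon$. This holds for each of the following outputs:*

1. *the $x$ part of the solution of (B), for $m\ge1$;*
2. *the $x$ part of the Newton step (N) at the origin, for $m\ge2$;*
3. *the minimizer $(x,y)$ in (S), for $m\ge2$.*

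*For $m\ge2$, the exact LL solution at the starting point is known: $z^*(0)=0$.*

We can pad the LL Hessian with an identity block. Thus (5) gives $2T-O(\log T)$ for every $n\ge T^2$, and $(2-o(1))T$ whenever $n/T\to\infty$. Some condition on $n$ is needed, because $n$ products reveal a constant LL Hessian.

The same technique applies to other quantities. The *noncommutative rank* of real $r\times r$ matrices $M_1,\dots,M_j$ is

$$\rho=\min\big\{2r-\dim\mathcal P-\dim\mathcal Q:\ a^TM_ib=0\ \text{ for all }a\in\mathcal P,\ b\in\mathcal Q,\ i\le j\big\},\tag{6}$$

where $\mathcal P$ and $\mathcal Q$ range over subspaces of $\mathbb R^r$. For one matrix it is the ordinary rank.

**Theorem 3.3.** *Fix symmetric $M_1,\dots,M_j$ with noncommutative rank $\rho>0$. Given $U\in\mathbb R^{n\times r}$ with $\|U\|\le1$, and products with an admissible $A$, consider computing*

$$\operatorname{tr}(M_iU^TA^{-1}U),\qquad i=1,\dots,j,$$

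*each to accuracy $\epsilon$. There is $C$, depending only on $q$ and the $M_i$, such that:*

1. *A deterministic algorithm succeeds with $\rho T/2+C$ products.*
2. *If $n\ge C$ and $U^TU=I$, any randomized algorithm using at most $\rho T/2-C(\ln n+T^2/n)$ products succeeds with probability at most $C/n$ on some admissible $A$.*

## 4 Complexity Analysis

The expensive term in the exact Hessian of BTRIPM is

$$\partial^2f^*=\partial^2_{xx}f-B^TA^{-1}B,\qquad A=\partial^2_{yy}f,\quad B=\partial_x\partial_yf,$$

evaluated at $(x,z^*(x))$. Given $z^*(x)$, the matrices $\partial^2_{xx}f$ and $B$ take $m$ calls, and Theorem 3.3 applies to the rest. For the lower bounds, take $f=\frac12y^TAy-y^TUx$.

One diagonal entry has $\rho=1$, and the full matrix has $\rho=m$. For $m\ge2$, the first column has $\rho=2$: it contains a measurement of rank two, and $\mathcal P=\mathcal Q=e_1^\perp$ is feasible in (6).

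**Table 1.** Optimal worst-case number of calls, up to $O(\log T)$, for fixed $m$ and $n\ge T^2$. The last three rows are under Assumption 2.1, and the last two are local.

| Task | Calls |
|---|---|
| One diagonal entry of $\partial^2f^*$ | $T/2$ |
| One product with $\partial^2f^*$, $m\ge2$ | $T$ |
| The full matrix $\partial^2f^*$ | $mT/2$ |
| One barrier Newton step, $m\ge2$ | $2T$ |
| One barrier subproblem, $m\ge2$ | $2T$ |
| The bilevel problem, $m\ge1$ | $2T$ |

The unit $T$ is itself the optimal cost of a solve. Chebyshev iteration solves $Ay=e_1$ with $T+O(1)$ products, and the solution gives the rank-two measurement $e_2^TA^{-1}e_1$.

At equal accuracy, a complete Newton step therefore costs as much as two exact products with $\partial^2f^*$. A trust-region method may of course use much rougher steps. The last row still bounds its total work, whatever its model Hessians, radii and barrier schedule. In particular, dropping the second minimization of [2] cannot bring the worst-case total below two solves.

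The factor two also separates BLO from minimax optimization. If $F=-f$ and $\mathcal X=\mathbb R^m$, the stationarity system is $\partial f=0$, and one evaluation takes one call. After adding a dummy second block, Theorem 3.1 gives $T+O(\log T)$ calls near a nondegenerate solution.

## 5 A Hard Toy Example

Theorem 3.2 uses an example with two UL variables. For small constants $\beta,\theta>0$, put

$$b(x)=\beta(x_1e_1+x_2e_2),\qquad h(x)=\beta(\theta e_3+x_1e_4),$$

$$f(x,y)=\tfrac12y^TAy-b(x)^Ty,\qquad F(x,y)=\tfrac12x_1^2+\tfrac12(x_2-\theta)^2+h(x)^Ty.\tag{7}$$

Only $A$ is unknown, so one product with $A$ answers any call. For $m=1$, fix $x_2=\theta$. For $m>2$, add $\frac12\sum_{i>2}x_i^2$ to $F$.

The hypergradient involves both $e_3^TA^{-1}e_1$ and $e_4^TA^{-1}e_2$. An algorithm can divide its work among the four vectors and mix them within a query. We show that for a Wishart matrix $A$, no query shrinks the volume spanned by their four residuals by a factor much smaller than $q$. After $N$ calls this volume is at least about $q^N$. The hypergradient is then still uncertain by about its square root, $q^{N/2}$.

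## 6 Conclusion and Discussion

With a fixed number of UL variables, solving a smooth nondegenerate bilevel problem locally costs two LL solves in the worst case, to leading order. For $m\ge2$, so does one exact Newton step of the barrier in [1].

These are high-accuracy statements. The lower-order terms depend on $m$ and on the conditioning, and may dominate at moderate accuracy. We report no numerical experiments. The lower bounds do not cover methods that access the LL problem in other ways, such as a sparse factorization. The sharp cost when $m$ grows in proportion to $T$ remains open.

# Appendix

Appendix A states the known results we use. Appendices B and C prove the results of Sections 2 and 3. Appendix D proves the lemmas behind the lower bounds.

## A Known Results

**(A1) Chebyshev iteration.** For admissible $A$ and any vector $u$, $k$ products give a vector $y$ and its residual $u-Ay$, with $\|u-Ay\|\le2q^k\|u\|$.

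**(A2)** [18] Let $G$ be a $d\times n$ standard Gaussian matrix with $d\ge n$. With probability at least $1-2e^{-t^2/2}$, all its singular values lie within $\sqrt n+t$ of $\sqrt d$.

**(A3)** [19] $\Pr\big(|\chi^2_k-k|>2\sqrt{kt}+2t\big)\le2e^{-t}$.

**(A4)** [20, 21] For $\rho$ as in (6), there are $s\ge1$ and real $s\times s$ matrices $Y_i$ such that $\sum_iM_i\otimes Y_i$ has rank $s\rho$.

Both lower bounds use the random matrix

$$A=G^TG/d,\qquad d=\big\lceil(\sqrt n+\sqrt{2\ln n})^2/q^2\big\rceil,\tag{8}$$

with $G$ as in (A2). It is admissible with probability at least $1-2/n$.

## B Proof of Section 2

*Proof of Proposition 2.3.* Consider (3). By strict complementarity, $\min\{\gamma_i,c_i\}$ locally equals $c_i$ for active constraints and $\gamma_i$ for the others. So $\Psi'$ is locally Lipschitz.

After the inactive multipliers are eliminated, $J$ is the KKT matrix of the auxiliary problem, up to signs and row order. The constraint Jacobian has full row rank, and the Hessian of $L$ is positive definite on its null space. Hence $J$ is nonsingular [22, Lemma 16.1]. The block $J_{22}$ has the required form, with $A_1=A_2=\partial^2_{yy}f$. An evaluation needs $\partial f$ and $\partial^2f\,(0,\nu)$.

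Consider (4). The second component of $\Psi_1$ and the first component of $\Psi_2$ vanish at $\lambda=\tau/(\mu-V)$ and $z=z^*(x)$. Their Jacobian in $(\lambda,z)$ is $\operatorname{diag}(\mu-V,\partial^2_{yy}f)$, so they determine these variables locally. Substitution turns the other two components into $(\partial_xg,\ \partial_yg/\lambda)$.

At a stationary point, the Jacobian of this pair is $\operatorname{diag}(I,I/\lambda)\,\partial^2g$. The same holds at any point if the denominator is frozen. Thus $J$ is nonsingular for both (S) and (N), and the linearized system yields the Newton step. The block $J_{22}$ is block diagonal, with the two admissible matrices of Assumption 2.1.

For (S), an evaluation needs the value and gradient of $f$ at $(x,y)$ and $(x,z)$. For (N), these are computed once, and each evaluation then needs one Hessian-vector product at each of the two points. ∎

## C Proof of Section 3

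### C.1 Proof of Theorem 3.1

Constants here depend only on $p,q,K$. Put $Z=-J_{22}^{-1}J_{21}$ and $H=J_{11}+J_{12}Z$. Then $\|Z\|=O(1)$. Also $\|H^{-1}\|\le K$, because $H^{-1}$ is a block of $J^{-1}$.

*Warm-up.* Let $\vartheta=(1-q)^2/4$. The diagonal blocks of $I-J_{22}/4$ have norm at most $1-\vartheta$. So this matrix contracts the norm $\|w_1\|+(\vartheta/K)\|w_2\|$ by the factor $1-3\vartheta/4$.

For $a$ near $a^*$, the iteration in step 1 is therefore a uniform contraction on a fixed ball around $w^*$. It finds the zero $w(a)$ of $\Psi_2(a,\cdot)$ to accuracy $\delta^2$ in $O(\log(1/\delta))$ evaluations. By the implicit function theorem, $w(a)$ and $\Psi_1(a,w(a))$ have Lipschitz derivatives. At $a^*$ these derivatives equal $Z$ and $H$.

Suppose $\|a-a^*\|\le\delta$. Then $\hat Z-Z$ and $\hat H-H$ are $O(\delta)$. Step 3 thus leaves an error $O(\delta^2)$, which is at most $\delta^{3/2}$ if $r_0$ is small. The costs of the stages grow geometrically, so their sum is $O(\log N)$. At the end,

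$$\|u_0-u^*\|+\|\hat Z-Z\|+\|\hat H-H\|=O(N^{-9}).$$

*Main loop.* Put $s^*=w^*-\hat Z(a^*-a_0)$ and $E_k=(a_k-a^*,\ s_k-s^*,\ s_{k-1}-s^*)$. Expand $\Psi$ at $u^*$ and use $J_{21}+J_{22}Z=0$. This gives

$$E_{k+1}=\mathcal TE_k+O\big((N^{-9}+\|E_k\|)\|E_k\|\big),\tag{9}$$

where

$$\mathcal T(a,s,s')=\big(-H^{-1}J_{12}s,\ \ ((1+q^2)I-J_{22})s-q^2s',\ \ s\big).$$

Each eigenvalue of $A_i$ can be written as $1+q^2-2q\cos\varphi$. Its scalar recurrence $s_{k+1}=2q\cos\varphi\,s_k-q^2s_{k-1}$ has the solution

$$s_k=q^k\frac{\sin(k+1)\varphi}{\sin\varphi}\,s_0-q^{k+1}\frac{\sin k\varphi}{\sin\varphi}\,s_{-1},$$

read as a limit when $\sin\varphi=0$. So the heavy-ball operator $\mathcal H_i$ of $A_i$ satisfies $\|\mathcal H_i^k\|=O((k+1)q^k)$.

The heavy-ball operator of $J_{22}$ is block triangular, with diagonal blocks $\mathcal H_1,\mathcal H_2$ and a bounded off-diagonal block $\mathcal D$. The off-diagonal block of its $k$th power is $\sum_{i<k}\mathcal H_2^i\mathcal D\mathcal H_1^{k-1-i}$. The first component of $\mathcal T$ does not feed back into the others. Hence $\|\mathcal T^k\|=O((k+1)^3q^k)$.

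We claim that $\|E_k\|\le N^{-5}q^k$ for all $k\le N$, once $N$ is large. This holds for $k=0$. If it holds before step $k$, unrolling (9) gives

$$q^{-k}\|E_k\|=O(N^3\cdot N^{-9})+O(N\cdot N^3\cdot N^{-10})=O(N^{-6}),$$

which proves the claim. Thus $\|u_N-u^*\|=O(N^{-5}q^N)\le\epsilon$.

If $\Psi$ is affine with $\Psi(0)\ne0$, multiply its constant term by $r_0/(K\|\Psi(0)\|)$. The new zero lies within $r_0$ of the origin. Solve to accuracy $\epsilon r_0/K$ and scale back, which adds $O(1)$ evaluations. The count of calls follows from Proposition 2.3. ∎

### C.2 Proof of Theorem 3.2

Use (7), and put $t_0=\mu/\tau$. We write the proof for $m=2$. The changes in Section 5 cover the other values of $m$.

*The instances.* Let $A$ be admissible. Then $V=\frac12(y-A^{-1}b)^TA(y-A^{-1}b)$. For $0<t\le t_0$, the function $F+V/t$ is minimized in $y$ at

$$y=A^{-1}\big(b(x)-t\,h(x)\big),\tag{10}$$

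with value

$$\phi_t(x)=\tfrac12x_1^2+\tfrac12(x_2-\theta)^2+h^TA^{-1}\big(b-\tfrac t2h\big).$$

At $t=0$ this formula gives $F(x,z^*(x))$.

The last term is a quadratic form in $(x,\theta)$ of norm $O(\beta^2)$. So we can fix $\beta$, depending only on $q$ and $t_0$, such that for all $t\in[0,t_0]$:

- $\frac12I\preceq\partial^2\phi_t\preceq2I$;
- the minimizer $x(t)$ of $\phi_t$ lies within $\theta/4$ of $(0,\theta)$.

Each task has the answer $x(t)$ and (10), for a suitable $t$:

- For (B), $t=0$.
- For (N), $V$ and $\partial V$ vanish at the origin. The quadratic model of $g$ there is $F+V/t_0$ plus a constant, so $t=t_0$.
- For (S), $V$ is convex and nonnegative, so $\partial^2g\succeq\partial^2(F+V/t_0)\succ0$ on the convex domain of $g$. The unique minimizer is stationary for $F+V/t$, with $t=(\mu-V)/\tau\in(0,t_0]$.

For small $\theta$, the variables $x,y,z,\nu$ at these solutions are $O(\theta)$. In (S) we also have $\lambda=1/t_0+O(\theta^2)$. The bounds on $A^{-1}$, $\partial^2\phi_t$ and $\partial^2g$ give $K$-regularity by block elimination, with $K$ independent of $n$ and $\theta$. Fix $\theta$ so small that each zero is within $r_0$ of the known starting point.

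*The lower bound.* Draw $A$ from (8) and fix the algorithm's random seed. On inadmissible inputs, let it behave arbitrarily within its budget $N$. For large $C$, nonnegativity of (5) implies $\epsilon\le\theta/4$ and $N+1\le n/2$.

Let $\hat x$ be the output. Define $\hat t=0$ for (B) and $\hat t=t_0$ for (N). For (S), spend one more product and set $\hat t=-e_3^TA\hat y/(\beta\theta)$. If the output is $\epsilon$-accurate, (10) gives $|\hat t-t|=O(\epsilon)$. In every case, success on an admissible $A$ therefore implies

$$|\partial_{x_1}\phi_{\hat t}(\hat x)|=O(\epsilon),\qquad\hat x_2\ge\theta/2.\tag{11}$$

Let $U=[e_1,\dots,e_4]$. Differentiation gives

$$\partial_{x_1}\phi_{\hat t}(\hat x)=\hat x_1+\beta^2\operatorname{tr}(MU^TA^{-1}U),\qquad
M=\frac12\begin{pmatrix}0&0&\theta&2\hat x_1\\0&0&0&\hat x_2\\\theta&0&0&-\hat t\theta\\2\hat x_1&\hat x_2&-\hat t\theta&-2\hat t\hat x_1\end{pmatrix}.$$

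The matrix $M$ is determined by the answers to the queries, and $\det M=\theta^2\hat x_2^2/16$.

Apply Lemma D.3 with $N+1$ products, this $M$, and the estimate $-\hat x_1/\beta^2$. Let $R$ be the matrix it provides, and put $\Delta=\ln n+T^2/n$. The nonzero eigenvalues of $RMR^T$ are those of $MR^TR$, so

$$\|RMR^T\|^4\ge|\det M|\,\det(R^TR).$$

Outside an event of probability $O(1/n)$, success thus implies, by (11) and the lemma,

$$q^T=\epsilon\ge q^{N/2}e^{-O(\Delta)}.$$

This says $N\ge2T-O(\Delta)$, which contradicts (5) for large $C$.

So the success probability is $O(1/n)$ for every seed. Averaging over seeds and conditioning on admissibility gives a member of the family with success probability $O(1/n)$. ∎

### C.3 Proof of Theorem 3.3

*Upper bound.* Let $(\mathcal P,\mathcal Q)$ attain (6). Since the $M_i$ are symmetric, the pair $(\mathcal P\cap\mathcal Q,\mathcal P+\mathcal Q)$ is also feasible, and it has the same total dimension. So assume $\mathcal P\subseteq\mathcal Q$, and rotate $\mathbb R^r$ to an orthonormal basis adapted to these subspaces.

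Give the $a$th basis vector the weight $\omega_a=0$, $\frac12$ or $1$, according as it lies in $\mathcal P$, $\mathcal Q\cap\mathcal P^\perp$ or $\mathcal Q^\perp$. Then $\sum_a\omega_a=\rho/2$. Moreover, $\omega_a+\omega_b\ge1$ whenever some $(M_i)_{ab}$ is nonzero.

Let $u_a$ be the columns of $U$. For any constant $\delta>0$, (A1) gives $y_a$ whose residual $r_a=u_a-Ay_a$ has norm at most $\delta\epsilon^{\omega_a}$, using $\omega_aT+O(1)$ products. We have

$$u_a^TA^{-1}u_b=u_a^Ty_b+y_a^Tr_b+r_a^TA^{-1}r_b.$$

The first two terms are known. For each entry that is needed, the last term has modulus at most $\delta^2\epsilon/(1-q)^2$. A small $\delta$ proves part 1.

*Lower bound.* Draw $A$ from (8), fix the seed, and put $\Delta=\ln n+T^2/n$. As in C.2, the budget satisfies $N\le n/2$ for large $C$. Let $R$ be as in Lemma D.3, and suppose (13) holds.

Take $\hat M=\sum_iM_i\otimes Y_i$ of rank $k=s\rho$ from (A4), and put $\hat R=R\otimes I_s$. The product of the $k$ smallest singular values of $\hat R$ is at least

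$$\det(R^TR)^{s/2}\,\|R\|^{-(sr-k)}\ge q^{sN}e^{-O(\Delta)}.$$

This product is the least singular value of the exterior power $\wedge^k\hat R$. Since $\wedge^k\hat M$ is a fixed nonzero matrix,

$$\|\hat R\hat M\hat R^T\|^k\ge\big\|\wedge^k(\hat R\hat M\hat R^T)\big\|\ge q^{2sN}e^{-O(\Delta)}.$$

Now $\hat R\hat M\hat R^T=\sum_i(RM_iR^T)\otimes Y_i$. Hence

$$\max_i\|RM_iR^T\|\ge q^{2N/\rho}e^{-O(\Delta)}.$$

Apply (14) to each of the $j$ outputs. Outside an event of probability $O(1/n)$, success implies $q^T\ge q^{2N/\rho}e^{-O(\Delta)}$. That is, $N\ge\rho T/2-O(\Delta)$. We conclude as in C.2. ∎

## D Affiliated Lemmas

Keep $d$ as in (8). For a Euclidean space $E$ of dimension $n'$, with $2\le n'\le d'\le d$, write $S\sim\mathcal W(E,d')$ if $S=G^TG/d$ for a standard Gaussian map $G:E\to\mathbb R^{d'}$. Inverses are taken on $E$, and operators are extended by zero outside $E$.

The first lemma is one step of Bartlett's decomposition, as used in [15].

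**Lemma D.1.** *Let $S\sim\mathcal W(E,d')$, and fix a unit vector $v\in E$. Write $Sv=\sigma(v+\xi)$ with $\xi\perp v$, and put*

$$S'=S-\sigma(v+\xi)(v+\xi)^T,\qquad P=I-(v+\xi)v^T.$$

*Then $d\sigma\sim\chi^2_{d'}$, the vector $\sqrt{d\sigma}\,\xi$ is standard Gaussian on $E\cap v^\perp$, and $S'\sim\mathcal W(E\cap v^\perp,d'-1)$. These three are independent, and*

$$S^{-1}=\sigma^{-1}vv^T+P^TS'^{-1}P.\tag{12}$$

*Proof.* In an orthonormal basis beginning with $v$, write $G=[g_0,G']$. Then

$$d\sigma=\|g_0\|^2,\qquad\sqrt{d\sigma}\,\xi=\frac{G'^Tg_0}{\|g_0\|},\qquad dS'=G'^T\Big(I-\frac{g_0g_0^T}{\|g_0\|^2}\Big)G'.$$

Given $g_0$, the last two expressions use orthogonal components of a Gaussian matrix, and their laws do not depend on $g_0$. This proves the distributional claims. Identity (12) is the block inversion formula. ∎

**Lemma D.2.** *For $S\sim\mathcal W(E,d')$ and a fixed nonzero symmetric $X$ on $E$, the variable $\operatorname{tr}(XS^{-1})$ has a density bounded by $2d/\|X\|$.*

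*Proof.* Apply Lemma D.1 to an eigenvector $v$ with $|v^TXv|=\|X\|$, and condition on $(\xi,S')$. The conditional density of $d\sigma$ at $s>0$ is proportional to

$$s^{d'/2-1}e^{-s/2}\cdot s^{(n'-1)/2}e^{-s\|\xi\|^2/2}.$$

Thus $Y=(1+\|\xi\|^2)d\sigma$ has the law $\chi^2_k$, with $k=d'+n'-1$. By (12),

$$\operatorname{tr}(XS^{-1})=\pm\frac{d(1+\|\xi\|^2)\|X\|}{Y}+\text{a constant}.$$

Let $p_k$ be the $\chi^2_k$ density. The density of $1/Y$ at $1/y$ is

$$y^2p_k(y)=k(k+2)\,p_{k+4}(y)\le\tfrac12(k+1)^2\le2d^2.$$

Rescale, and then average over $(\xi,S')$. ∎

**Lemma D.3 (Residual volume).** *Let $A$ be as in (8), and fix $U\in\mathbb R^{n\times r}$ with $U^TU=I$. Suppose a deterministic algorithm makes $N\le n/2$ adaptive products with $A$. Put $\Delta_N=\ln n+N^2/n$.*

*There is $C=C(q,r)$ such that the following holds for $n\ge C$. The answers determine a matrix $R\in\mathbb R^{n\times r}$ that satisfies, with probability at least $1-C/n$,*

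$$\det(R^TR)\ge q^{2N}e^{-C\Delta_N},\qquad\|R\|\le e^{C\Delta_N}.\tag{13}$$

*For any symmetric $M$ and real $t$ chosen from the answers, with probability at least $1-C/n$,*

$$\big|\operatorname{tr}(MU^TA^{-1}U)-t\big|\ge n^{-2}\|RMR^T\|.\tag{14}$$

*Proof.* The answer on the span of earlier queries is already known. So we may assume that the queries $v_1,\dots,v_N$ are orthonormal. Let $E_k=\{v_1,\dots,v_k\}^\perp$, $S_0=A$ and $R_0=U$. Apply Lemma D.1 successively to $(S_{k-1},v_k)$. Call the results $\sigma_k,\xi_k,S_k,P_k$, and put $R_k=P_kR_{k-1}$.

We claim that the first $k$ answers determine $A-S_k$, and that $S_k\sim\mathcal W(E_k,d-k)$ conditionally on them. Assume this for $k-1$. Given the past, $v_k$ is fixed, and observing $Av_k$ is equivalent to observing $(\sigma_k,\xi_k)$. These determine $S_{k-1}-S_k$ and are independent of $S_k$. This proves the claim.

*Proof of (14).* Let $R=R_N$. Its columns lie in $E_N$. Iterating (12) gives

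$$U^TA^{-1}U=\sum_{k=1}^N\sigma_k^{-1}R_{k-1}^Tv_kv_k^TR_{k-1}+R^TS_N^{-1}R.$$

The sum is known from the answers. Condition on them, and apply Lemma D.2 to $X=RMR^T$. The case $X=0$ is trivial. Otherwise, (14) fails with probability at most $4d/n^2=O(1/n)$.

*Proof of (13).* Let $W$ be an orthonormal basis of the column space of $R_{k-1}$, chosen from the first $k-1$ answers. Put

$$\alpha=W^Tv_k,\qquad\zeta=W^T\xi_k,\qquad\eta=\sqrt{\ln n/n}.$$

Given the past, $d\sigma_k\sim\chi^2_{d-k+1}$ and $d\sigma_k\|\xi_k\|^2\sim\chi^2_{n-k}$. Also, $d\sigma_k\|\zeta\|^2$ is stochastically dominated by $\chi^2_r$.

Apply (A3) with parameter $2\ln n$, take a union bound over $k\le N$, and note that $d=nq^{-2}(1+O(\eta))$. With probability $1-O(1/n)$, every step satisfies

$$q^2(1-k/n)-O(\eta)\le\|\xi_k\|^2\le1,\qquad\|\zeta\|=O(\eta).\tag{15}$$

Since $\xi_k\perp v_k$,

$$(P_kW)^T(P_kW)=I-(1-\|\xi_k\|^2)\alpha\alpha^T-\alpha\zeta^T-\zeta\alpha^T.\tag{16}$$

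This is a perturbation of the identity of rank at most two, and its determinant is

$$(1-\alpha^T\zeta)^2-\|\alpha\|^2\big(1-\|\xi_k\|^2+\|\zeta\|^2\big).$$

We have $\|\alpha\|\le1$ and $\|\zeta\|\le\|\xi_k\|\le1$. So the determinant is at least $\|\xi_k\|^2-2\|\zeta\|$, whichever query was chosen. By (15) and $k\le n/2$, every $R_k$ has full column rank, and

$$\frac{\det(R_k^TR_k)}{\det(R_{k-1}^TR_{k-1})}\ge q^2e^{-O(k/n+\eta)}.$$

Equation (16) also gives $\|R_k\|^2\le(1+2\|\zeta\|)\|R_{k-1}\|^2$. Multiply each of these two estimates over $k\le N$. Since $N\eta\le\Delta_N/2$, we obtain (13). ∎
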